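# The Sample Complexity of Partial-Label Regression over Convex Classes with Uniform False Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label regression, the real-valued label of each example is hidden among $k$ false labels. Existing analyses prove consistency but do not determine how many examples are needed as $k$ grows. This paper answers that question for every convex class of $[0,1]$-valued functions, when the false labels are independent and uniform and the target accuracy $\varepsilon$ is at least $1/k$. We introduce the *ambiguity dimension*, which compares metric entropy with the number of false labels per window, at all scales and on all subsets of a sample. For a fixed error rate, it characterizes the sample complexity up to polylogarithmic factors in $k$ and in the sample size, and constant factors in the accuracy and error rate. This holds for worst-case fixed designs with exact labels, and for distribution-free i.i.d. sampling with label noise at most $1/k$. The upper bound is attained by a window-counting method, which is not computationally efficient in general. The ambiguity dimension has order $k/\varepsilon$ for norm-bounded linear models in unbounded dimension, and order $\min\{k\varepsilon^{1-d/\beta},k^{d/\beta}\}$ for $\beta$-Hölder functions of $d$ variables. The fat-shattering dimension does not determine it.

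## 1. Introduction

Weakly supervised learning replaces exact labels by annotations that are cheaper to obtain. A basic task for its theory is to say how much more data this requires. In *partial-label learning* (Cour, Sapp, and Taskar 2011), the annotation is a set of candidates that contains the true label.

Cheng et al. (2023) studied the real-valued version, *partial-label regression* (PLR). They proposed fitting the candidate with the least loss, or a weighted combination that favors it. They proved consistency in the noiseless case and analyzed the surrogate risks under finite pseudo-dimension. Their experiments add between 2 and 16 uniformly random false labels to each example. On some datasets this has almost no effect, while on others the error grows severalfold.

Their analysis does not track the number $k$ of false labels, and it excludes nonparametric classes. It leaves open a basic question: *for a given model class, how many examples are necessary and sufficient to learn in the presence of $k$ false labels?*

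We answer this question for uniform false labels and all convex classes, up to polylogarithmic factors, in the two sampling models of Section 3. Convex classes include kernel balls, smoothness classes, monotone functions, and convex hulls of neurons. The contributions are as follows.

- We define the ambiguity dimension and give a method whose sample size is linear in it, for any class (Theorem 1).
- We prove a matching lower bound, up to polylogarithmic factors, for every convex class and every method (Theorem 2). This is the main result.
- We compute the dimension of several standard classes. Two convex classes with the same order of fat-shattering dimension can depend on $k$ logarithmically and linearly (Theorem 3).
- We show that the identification losses of Cheng et al. can have wrong global minimizers with order $k^2$ examples, in a problem where order $k$ examples suffice (Theorem 4).

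## 2. Preliminaries

This section reviews the closest earlier work and states two results used in the proofs.

**Partial-Label Learning.** Liu and Dietterich (2014) bounded the sample complexity of classification from candidate sets using the Natarajan dimension. Feng et al. (2020) gave consistent classifiers for uniformly generated candidate sets. Cabannes, Rudi, and Bach (2020) analyzed the least-loss approach for general outputs, including real ones. These works do not characterize the sample complexity of a real-valued class in terms of $k$.

**Structures in Clutter.** With uniform false labels, PLR resembles finding the graph of a function in a random point cloud. Arias-Castro, Donoho, and Huo (2006) and Arias-Castro, Efros, and Levi (2010) detect Hölder graphs by counting points in tubes. For graphs without thickness, their sufficient condition corresponds to $n\gtrsim k^{d/\beta}$ here. Genovese et al. (2012) estimate manifolds under a fixed proportion of clutter. Our upper bound applies the same counting idea to general covers. Our lower bound assumes no smoothness or geometry on the instance space.

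**Regression.** A class $\mathcal F$ *shatters* a finite set at scale $\rho$ if there are levels $v_x$ such that every choice between $f(x)\le v_x-\rho/2$ and $f(x)\ge v_x+\rho/2$, made separately for each $x$ in the set, is realized by some $f\in\mathcal F$. The largest size of such a set is $\mathrm{fat}(\rho)$. This dimension governs ordinary regression with noise (Bartlett, Long, and Williamson 1996; Alon et al. 1997).

**Fact 1** (Mendelson and Vershynin 2003). *There are absolute constants $C,c>0$ such that, for any class bounded by 1, any probability measure $\mu$, and any $0<\rho<1$, the $L_2(\mu)$ covering number at radius $\rho$ is at most $(2/\rho)^{C\,\mathrm{fat}(c\rho)}$.*

**Fact 2** (Gavinsky et al. 2015). *Let $m$ indicators with average mean $p$ be functions of independent variables, each of which affects at most $D$ of the indicators. For $a>0$, their sum is at least $(p+a)m$ with probability at most $\exp(-2a^2m/D)$.*

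## 3. The Proposed Characterization

We first define the dimension, then give a method that attains it, and then state the converse.

**Notations.** Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[0,1]$, and let $f\in\mathcal F$ be the target. Example $i$ consists of an instance $x_i$ and a candidate set $S_i$. This set contains the true label $y_i$ and $k$ false labels, which are uniform on $[0,1]$ and independent of each other and of everything else. We consider two sampling models.

- *Fixed design.* The instances $x_1,\dots,x_n$ are arbitrary, with repetitions allowed, and $y_i=f(x_i)$. The learner predicts the $n$ hidden labels. Its $\varepsilon$-error is the expected fraction of indices with $|\hat y_i-f(x_i)|>\varepsilon$.
- *Random design.* The pairs $(x_i,y_i)$ are i.i.d. from an arbitrary distribution with $y_i\in[0,1]$ and $|y_i-f(x_i)|\le 1/k$. The $\varepsilon$-error is the probability that $|\hat f(x)-f(x)|>\varepsilon$ at a fresh instance $x$. We make the usual measurability assumptions.

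In either model, $N(k,\varepsilon,\eta)$ is the least positive integer such that, at every sample size from it onward, some method has worst-case $\varepsilon$-error at most $\eta$.

Throughout, $k\ge2$, $1/k\le\varepsilon\le1$, and $0<\eta\le1/4$. Logarithms are natural unless a base is given. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

### The Ambiguity Dimension

Fix instances $x_1,\dots,x_n$ and a nonempty set $B\subseteq[n]$. An *$r$-cover on $B$* is a set $\mathcal C\subseteq\mathbb R^B$ such that every $f\in\mathcal F$ has some $g\in\mathcal C$ with $|f(x_i)-g_i|\le r$ for at least $(1-\eta)|B|$ indices $i\in B$. Let $H_B(r)$ be the logarithm of the smallest size of such a cover.

A window of radius $r$ holds about $kr$ false labels. At that resolution, one should therefore expect about $kr$ examples to be worth one exactly labeled example. This suggests the following definition.

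**Definition 1.** A sequence $x_1,\dots,x_n$ is *ambiguous* if

$$
kr\,H_B(r)>\eta^2|B|\qquad\text{for every nonempty }B\subseteq[n]\text{ and every }r\in[1/k,\varepsilon].
\tag{1}
$$

The *ambiguity dimension* $\mathrm{amb}(k,\varepsilon,\eta)$ of $\mathcal F$ is the supremum of the lengths of ambiguous sequences, and is $0$ if there are none.

Every nonempty subsequence of an ambiguous sequence is ambiguous.

### The Window Method

The method first partitions the instances without looking at the labels. While more than $\mathrm{amb}(k,\varepsilon,\eta)$ indices remain, some block $B$ of remaining indices and some radius $r$ violate (1). The method removes that block and records $r$ and a smallest $r$-cover $\mathcal C$ on $B$.

Next it draws independent fair bits $b_i\in\{0,1\}$. These allow a test instance to be treated as an example whose candidates are withheld. For $g\in\mathcal C$, let $W_i(g)=[g_i-2r,g_i+2r]\cap[0,1]$, and let $|W_i(g)|$ be its length. On the block $B$, the method outputs a maximizer over $\mathcal C$ of

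$$
T(g)=\sum_{i\in B}2b_i\Big(\#\big(S_i\cap W_i(g)\big)-k\,|W_i(g)|\Big).
\tag{2}
$$

Predictions outside the blocks are arbitrary. Under random design, the test instance is inserted at a uniformly random position among the training instances, and its bit is set to $0$.

**Convergence Analysis.** The score (2) subtracts the expected contribution of the false labels. It does not try to decide which candidate is true.

**Theorem 1.** *For every class $\mathcal F$, in both sampling models, the window method gives*

$$
N(k,3\varepsilon,22\eta)\le 1+\mathrm{amb}(k,\varepsilon,\eta)/\eta .
$$

### Optimality for Convex Classes

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $A=C\eta^{-3}\log^6(k/\eta)$. For every convex class $\mathcal F$, in both sampling models, and for every integer $k'\ge Ak$,*

$$
N(k',\varepsilon/16,\eta/32)\ge \mathrm{amb}(k,\varepsilon,\eta)/A .
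$$

Theorems 1 and 2 show that, up to the stated factors, no method improves on counting candidates in well-chosen windows.

**Proof Strategy.** A single packing of $\mathcal F$ does not suffice, since a learner could test its few possible label values against the candidates. The prior must hide the target at every scale between $1/k$ and $\varepsilon$.

We show that a large packing supports a distribution that obeys a generalized Hölder inequality, as if its coordinates had bounded dependence. Convexity lets us add such distributions across scales. We then integrate the second moment of the likelihood ratio from fine scales to coarse ones. Each scale flattens the integrand enough to offset the stronger dependence at the next scale.

The first step uses the duality between entropy subadditivity and Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin 2009). Passing to a well-spread part of a distribution is also central in Austin (2018) and Alweiss et al. (2021). Deducing non-recovery from a second moment is a standard technique; see, for example, Banks et al. (2018).

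**Role of the Assumptions.** Convexity cannot simply be dropped. The class of all rational-valued functions on an infinite domain has infinite ambiguity dimension for small $\varepsilon$, yet an exact true label is almost surely the only rational candidate.

The random-design lower bound uses the small label noise. Without it, two candidate sets for a repeated instance would intersect exactly in the true label.

## 4. Examples

**Standard Classes.** We evaluate the dimension for four convex classes.

**Theorem 3.** *For each class below, there is $\varepsilon_0>0$ such that the stated bound holds for $1/k\le\varepsilon\le\varepsilon_0$. The implied constants depend only on $\eta$ and the class.*

| Class | $\mathrm{amb}(k,\varepsilon,\eta)$ |
|---|---|
| (a) Functions $[0,1]^d\to[0,1]$ with $C^\beta$ norm at most 1 | $\Theta(\min\{k\varepsilon^{1-d/\beta},\,k^{d/\beta}\})$ |
| (b) $x\mapsto(1+\langle w,x\rangle)/2$, with $w,x$ in the unit ball of $\ell_2$ | $\Theta(k/\varepsilon)$ |
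| (c) Nondecreasing functions $[0,1]\to[0,1]$ | $\Theta(k)$ |
| (d) Functions $f:\mathbb N\to[0,1]$ with $\sum_x f(x)\le1$ | $O(\varepsilon^{-1}\log k)$ |

Together with Theorems 1 and 2, this gives three observations, each up to polylogarithmic factors.

1. Smooth classes show an all-or-nothing effect. In (a) with $\beta\ge d$, a small constant accuracy and accuracy of order $1/k$ both require about $k^{d/\beta}$ examples.
2. Rough classes improve gradually. In (b), which is the worst case for a bounded kernel, the best accuracy is about $k/n$ for $k\lesssim n\lesssim k^2$.
3. A new dimension is needed. Classes (c) and (d) both have $\mathrm{fat}(\rho)=\Theta(1/\rho)$, but their dependence on $k$ differs exponentially.

**Comparison with Identification.** The identification loss of Cheng et al. (2023) is $\min_{s\in S}(f(x)-s)^2$. Their progressive loss gives weight one, by continuity, to a candidate of zero loss. Both therefore vanish when the prediction equals any candidate.

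**Theorem 4.** *For class (b) and every $n\le ck^2$, there are a fixed design and a target with the following property. With probability at least $0.9$, both empirical identification losses have a global minimizer in the class that misses every true label by more than $1/4$.*

For the same class, the window method reaches any fixed accuracy and error rate with $O(k)$ examples as $k$ grows.

## 5. Conclusion

We characterized, up to polylogarithmic factors, the sample complexity of PLR with uniform false labels for every convex class. The characterization covers fixed designs with exact labels and random designs with noise at most $1/k$. It also gives a design principle: the window width should be matched to the entropy of the class, and the best window may contain many false labels.

Several questions remain. We have not optimized the logarithmic factors, and the window method searches covers that can be exponentially large. The lower bound does not cover i.i.d. sampling with exactly noiseless labels. Unknown false-label distributions and non-convex classes are natural next cases.

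## A. Proof of Theorem 1

Condition on the instances and the true labels. Consider a block $B$ with radius $r$ and cover $\mathcal C$, and put $H=\log|\mathcal C|$. Then $krH\le\eta^2|B|$. Write

$$
T(g)=a(g)+Z(g),\qquad a(g)=\#\{i\in B:y_i\in W_i(g)\},
$$

so that $\mathbb EZ(g)=0$. Since $|y_i-f(x_i)|\le1/k\le r$, some $g^\star\in\mathcal C$ has $a(g^\star)\ge(1-\eta)|B|$.

A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb Ee^{u(X-q)}\le e^{qu^2}$ for $|u|\le1$. Each false label falls in its window with probability at most $4r$. Also $\cosh s\le e^{s^2/2}$ and $kr\ge1$. Hence, for $0\le s\le1/2$,

$$
\log\mathbb Ee^{sZ(g)}\le |B|\,(s^2/2+16krs^2)\le Vs^2,\qquad V=17kr|B|.
$$

Jensen's inequality gives $\mathbb E\max_gZ(g)\le H/s+Vs$. Taking $s=\sqrt{H/V}\le1/2$, or letting $s\downarrow0$ if $H=0$, yields

$$
\mathbb E\max_g Z(g)\le2\sqrt{VH}\le9\eta|B|.
$$

The maximizer $\hat g$ satisfies $a(\hat g)\ge a(g^\star)+Z(g^\star)-Z(\hat g)$. Thus $\mathbb Ea(\hat g)\ge(1-10\eta)|B|$. Whenever $y_i\in W_i(\hat g)$, we have $|\hat g_i-f(x_i)|\le3r\le3\varepsilon$.

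If $n\ge\mathrm{amb}(k,\varepsilon,\eta)/\eta$, at most an $\eta$ fraction of the indices lie outside the blocks. The expected fraction of $3\varepsilon$-errors is therefore at most $11\eta$. This proves the fixed-design claim.

For random design, apply the same bound to $n+1$ i.i.d. examples. The error probability at a uniformly random index is at most $11\eta$. Conditioning on its bit being $0$ at most doubles this probability. The conditioned experiment is exactly the prediction rule for a fresh instance. ∎

## B. Proof of Theorem 2

Call a bounded random vector $g\in\mathbb R^n$ *$D$-factorizing* if

$$
\mathbb E\prod_{i=1}^n\phi_i(g_i)\le\prod_{i=1}^n\big(\mathbb E\,\phi_i(g_i)^D\big)^{1/D}
\tag{3}
$$

for all positive continuous functions $\phi_i$. This property is preserved by scalar multiples and by uniformly bounded almost-sure limits. It is also preserved by sums of independent vectors, as one sees by applying (3) to each summand in turn.

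**Lemma 1.** *Let $\mathcal P\subseteq\mathbb R^n$ consist of $M\ge2$ vectors whose entries lie in a set of size $q$. If $D\ge4n\log q/\log M$, there is a $D$-factorizing random element $g$ of $\mathcal P$ such that $\Pr(g\ne g')\ge1/10$ for an independent copy $g'$.*

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy. Choose a distribution $Q$ on $\mathcal P$, with marginals $Q_i$, that maximizes

$$
\Phi(Q)=\mathrm{Ent}(Q)-\frac1D\sum_i\mathrm{Ent}(Q_i).
$$

Comparison with the uniform distribution gives $\mathrm{Ent}(Q)\ge\Phi(Q)\ge\frac34\log M$. An atom of mass above $0.9$ would force $\mathrm{Ent}(Q)\le0.33+0.1\log M<\frac34\log M$. So all atoms have mass at most $0.9$, and $\Pr(g\ne g')\ge1/10$.

By first-order optimality, the function

$$
g\mapsto-\log Q(g)+\frac1D\sum_i\log Q_i(g_i)
$$

is constant on the support of $Q$. Averaging under $Q$ shows that the constant is $\Phi(Q)$. For every distribution $Q'$ on this support, it follows that

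$$
0\ge\Phi(Q')-\Phi(Q)=\frac1D\sum_i\mathrm{KL}(Q_i'\|Q_i)-\mathrm{KL}(Q'\|Q).
$$

Take $Q'(g)\propto Q(g)\prod_i\phi_i(g_i)$. Then

$$
\begin{aligned}
\log\mathbb E_Q\prod_i\phi_i
&=\sum_i\mathbb E_{Q_i'}\log\phi_i-\mathrm{KL}(Q'\|Q)\\
&\le\frac1D\sum_i\Big(\mathbb E_{Q_i'}\log\phi_i^D-\mathrm{KL}(Q_i'\|Q_i)\Big)
\le\frac1D\sum_i\log\mathbb E_{Q_i}\phi_i^D ,
\end{aligned}
$$

where the last step is Jensen's inequality. ∎

Take an ambiguous sequence of any length $n_0\ge1$. We construct a problem with at least $n_0/A$ examples on which every method has $(\varepsilon/16)$-error greater than $\eta/32$. This implies the theorem.

Put $L=\lceil\log_2(k/\eta)\rceil$ and $\kappa=k'+1$. The constant in $A$ is chosen after all other constants.

**Step 1: A small cube.** Let $\rho=\sqrt\eta/k$. By Markov's inequality, an empirical $L_2$ cover of radius $\rho$ is a $(1/k)$-cover in our sense. Condition (1), with $r=1/k$ and $B=[n_0]$, and Fact 1 therefore give a subsequence of

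$$
n\ge c\eta^2n_0/L
$$

distinct instances that is shattered at scale $2t$. Here $t=c_0\sqrt\eta/k$ for an absolute constant $c_0\le1/2$. Keep only this subsequence, and let $K\subseteq[0,1]^n$ be the convex set of value vectors of $\mathcal F$ on it.

Let $v$ be the vector of shattering levels. For each direction $u$, one of the finitely many shattering vectors $g$ satisfies $\langle u,g-v\rangle\ge t\|u\|_1$. By the separation theorem, their convex hull contains a cube, so

$$
v+[-t,t]^n\subseteq K .
\tag{4}
$$

For nonempty $B\subseteq[n]$ and $r\in[1/k,\varepsilon]$, let $\mathcal P(B,r)$ be a maximal subset of $K$ in which any two vectors differ by more than $r$ on more than $\eta|B|$ indices of $B$. It is finite because $K$ is bounded. By maximality, it gives an $r$-cover on $B$. Hence (1) implies

$$
\log|\mathcal P(B,r)|>\frac{\eta^2|B|}{kr},\qquad\text{and in particular }|\mathcal P(B,r)|\ge2 .
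\tag{5}
$$

**Step 2: Random vectors at each scale.** Let $r_j=2^jr_0$ for $0\le j\le J$, where $r_J=\varepsilon$ and $r_0\in[1/k,2/k)$. There are at most $L$ scales. Set

$$
D_j=C_1L^2kr_j/\eta^2 .
$$

Fix $j$ and a set $B$ with $|B|\ge n/(2L)$. Round all entries of the vectors in $\mathcal P(B,r_j)$ to the nearest multiple of $t/2$. Any two rounded vectors still differ by more than $r_j/2$ on more than $\eta|B|$ indices of $B$. Their entries take at most $e^{CL}$ values.

By (5), Lemma 1 applies with $D=D_j$ once $C_1$ is large. It gives a $D_j$-factorizing vector $g$ with

$$
\sum_{i\in B}p_i\ge\frac{\eta|B|}{10},\qquad p_i=\Pr\big(|g_i-g_i'|>r_j/2\big).
$$

Put $\Lambda=3\log(1/t)\le CL$, and repeat this construction in rounds. Let $P_i$ be the sum of the values $p_i$ from earlier rounds at this scale. Use $B=\{i:P_i<\Lambda\}$ in the next round, and stop when $|B|<n/(2L)$.

Each round increases $\sum_i\min\{P_i,\Lambda+1\}$ by at least $\eta n/(20L)$. The number $R_j$ of rounds is therefore at most $R=\lceil C_2L^2/\eta\rceil$, for a large constant $C_2$. Denote the resulting distributions by $Q_{j,1},\dots,Q_{j,R_j}$.

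Let $I$ be the set of indices that finish with $P_i\ge\Lambda$ at every scale, and put $m=|I|$. Then $m>n/2\ge n_0/A$.

**Step 3: The prior.** Set $\tau=1/(4LR)$. By enlarging $C_2$, we may assume $\tau r_0\le3t$. With all $g^{j,s,a}\sim Q_{j,s}$ independent, define

$$
G^j=\tau\sum_{s=1}^{R_j}\sum_{a=1}^\infty2^{-a}g^{j,s,a}.
$$

Each $G^j$ is $D_j$-factorizing. The total weight used over all scales is $\lambda=\tau\sum_jR_j\le1/4$.

Let $\omega$ be independent of these vectors and uniform on $\mathcal P(I,\varepsilon)$, and put $M=|\mathcal P(I,\varepsilon)|$. Define

$$
z=\tfrac12\omega+\sum_{j=0}^JG^j+(\tfrac12-\lambda)v .
$$

The sum $\sum_jG^j$ equals $\lambda$ times a convex combination of finitely many points of $K$, plus a rounding error of sup norm at most $t/16$. Since $\frac12-\lambda\ge\frac14$, convexity and (4) give

$$
z+[-3t/16,3t/16]^n\subseteq K .
\tag{6}
$$

Let $\zeta$ be independent and uniform on $[-t/8,t/8]^n$. The target is any $f\in\mathcal F$ with value vector $z+\zeta$.

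For fixed design, use the $m$ instances in $I$. For random design, draw $m$ instances uniformly from $I$, and add to each label independent noise uniform on $[-1/k',1/k']$. Since $1/k'\le t/16$, these labels lie in $[0,1]$ by (6).

**Step 4: Likelihood ratios.** List each candidate set in random order. Let $\mathbb P_0$ be the law of the data when the instances are generated as above and all $\kappa$ candidates are independent and uniform. Let $\mathcal L_z$ be the likelihood ratio of the data given $z$ with respect to $\mathbb P_0$.

We claim that, in both models,

$$
\mathbb E_0[\mathcal L_z\mathcal L_{z'}]\le\exp\Big(2\sum_{i\in I}\psi(z_i-z_i')\Big)
\tag{7}
$$

for a continuous integrable function $\psi\ge0$ with

$$
0\le\widehat\psi\le\frac1\kappa,\qquad
\|\psi\|_\infty=\frac1{2\pi}\int\widehat\psi\le\frac4{\kappa t}.
\tag{8}
$$

Here $\widehat\psi(\xi)=\int e^{\mathrm i\xi u}\psi(u)\,du$.

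Suppose a true label has density $\varphi(\cdot-a)$, supported in $[0,1]$, with $\varphi$ even. The likelihood ratio of its list is $\kappa^{-1}\sum_{s\in S}\varphi(s-a)$. Under $\mathbb P_0$, the inner product of two such ratios, with centers $a$ and $a'$, is

$$
1-\kappa^{-1}+\kappa^{-1}(\varphi*\varphi)(a-a').
$$

For fixed design, let $\varphi$ be the density of $\zeta_i$. Multiplying over $i\in I$ proves (7) and (8) with $\psi=\varphi*\varphi/\kappa$.

For random design, let $\varphi_0$ be the noise density and put $\psi_0=\varphi_0*\varphi_0/\kappa\le1$. Given also $\zeta$ and $\zeta'$, the inner product for $m$ examples is at most

$$
\Big(1+\frac1m\sum_{i\in I}\psi_0(z_i-z_i'+\zeta_i-\zeta_i')\Big)^m
\le\prod_{i\in I}\big(1+2\psi_0(z_i-z_i'+\zeta_i-\zeta_i')\big).
$$

This uses $(1+u/m)^m\le e^u$, and $e^u\le1+2u$ on $[0,1]$. Averaging over the independent coordinates of $\zeta$ and $\zeta'$ proves (7) and (8) with $\psi=\psi_0*\varphi*\varphi$.

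**Step 5: Each scale flattens $\psi$.** Let $z'$ be an independent copy of $z$, with components $\omega'$ and $G'^j$. Put $\Delta^j=G^j-G'^j$. These vectors are independent, and $\Delta^j$ is $D_j$-factorizing. We show that

$$
\sup_u\mathbb E\,\psi(u+\Delta_i^j)\le\frac6{\kappa\tau r_j}\qquad(i\in I).
\tag{9}
$$

Let $Y_s$ be the difference of the $i$th entries of two independent draws from $Q_{j,s}$. The characteristic function of $\Delta_i^j$ is

$$
\chi(\xi)=\prod_{s=1}^{R_j}\prod_{a=1}^\infty\mathbb E\cos(\tau2^{-a}\xi Y_s).
$$

Every factor is the squared modulus of a characteristic function, so it lies in $[0,1]$.

Suppose $|\xi|\ge4/(\tau r_j)$. Whenever $|Y_s|>r_j/2$, some $a\ge1$ has $\tau2^{-a}|\xi Y_s|\in[1,2)$. On that interval $1-\cos\ge1/3$. Using $u\le e^{-(1-u)}$ and the definition of $I$, we obtain

$$
\chi(\xi)\le\exp\Big(-\frac13\sum_s\Pr\big(|Y_s|>r_j/2\big)\Big)\le e^{-\Lambda/3}=t .
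$$

Apply Fourier inversion and split the integral at $|\xi|=4/(\tau r_j)$. By (8),

$$
\sup_u\mathbb E\,\psi(u+\Delta_i^j)\le\frac1{2\pi}\int\widehat\psi\,\chi
\le\frac4{\pi\kappa\tau r_j}+\frac4\kappa\le\frac6{\kappa\tau r_j}.
$$

**Step 6: Integrating from fine to coarse.** For $i\in I$, define

$$
\psi_i^{0}=\psi,\qquad \psi_i^{j+1}(u)=\mathbb E\,\psi_i^{j}(u+\Delta_i^j).
$$

Convolutions with probability measures commute and do not increase the sup norm. So (9) gives $\|\psi_i^{j+1}\|_\infty\le6/(\kappa\tau r_j)$. Together with (8) and $\tau r_0\le3t$, this yields

$$
\|\psi_i^{j}\|_\infty\le\frac{12}{\kappa\tau r_j}\qquad(0\le j\le J).
$$

The scale $r_j$ now cancels against $D_j$. Since $\kappa\ge Ak$,

$$
D_j\|\psi_i^{j}\|_\infty\le\frac{12C_1L^2k}{\eta^2\kappa\tau}\le\frac{CL^5k}{\eta^3\kappa}\le\frac1{11L}.
\tag{10}
$$

Let $\theta_j=4(1+1/L)^j$, which is less than $11$ for $j\le J+1$. For $0\le u\le1/L$, we have $e^u\le1+(1+1/L)u$. Thus (3) and (10) give, for all fixed real numbers $u_i$,

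$$
\begin{aligned}
\mathbb E\exp\Big(\theta_j\sum_{i\in I}\psi_i^{j}(u_i+\Delta_i^j)\Big)
&\le\prod_{i\in I}\Big(\mathbb E\,e^{D_j\theta_j\psi_i^{j}(u_i+\Delta_i^j)}\Big)^{1/D_j}\\
&\le\prod_{i\in I}\Big(1+D_j\theta_{j+1}\psi_i^{j+1}(u_i)\Big)^{1/D_j}\\
&\le\exp\Big(\theta_{j+1}\sum_{i\in I}\psi_i^{j+1}(u_i)\Big).
\end{aligned}
$$

We have $z-z'=\frac12(\omega-\omega')+\sum_j\Delta^j$. Square (7), and apply the last display for $j=0,1,\dots,J$, each time conditioning on $\omega$, $\omega'$, and the coarser scales. This gives

$$
\mathbb E_{z,z'}\big(\mathbb E_0[\mathcal L_z\mathcal L_{z'}]\big)^2
\le\exp\Big(\frac{66m}{\kappa\tau\varepsilon}\Big)
\le\exp\Big(\frac{\eta^2m}{5k\varepsilon}\Big)\le M^{1/5}.
\tag{11}
$$

The second inequality uses $\kappa\ge Ak$, and the third uses (5).

**Step 7: No method succeeds.** Since we average over a prior, it suffices to consider deterministic methods. Let $\hat y\in\mathbb R^I$ be the predictions on the instances in $I$. Write

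- $z\sim\hat y$ if the two vectors differ by more than $\varepsilon/8$ on at most $\eta m/4$ indices of $I$;
- $z\approx z'$ if they differ by more than $\varepsilon/4$ on at most $\eta m/2$ indices of $I$.

Condition on $z'$ and all the $G^j$. At most one value of $\omega$ gives $z\approx z'$. Indeed, two such values would differ by more than $\varepsilon$ on at most $\eta m$ indices of $I$, contrary to the definition of $\mathcal P(I,\varepsilon)$. Hence $\Pr(z\approx z')\le1/M$.

Let $p=\Pr(z\sim\hat y)=\mathbb E_0\mathbb E_z[\mathcal L_z\mathbf 1\{z\sim\hat y\}]$. If $z\sim\hat y$ and $z'\sim\hat y$, then $z\approx z'$. The Cauchy–Schwarz inequality under $\mathbb P_0$ therefore gives

$$
p^2\le\mathbb E_{z,z'}\big[\mathbb E_0[\mathcal L_z\mathcal L_{z'}]\,\mathbf 1\{z\approx z'\}\big].
$$

A second application, with (11), gives $p^4\le M^{1/5}M^{-1}$. Thus $p\le2^{-1/5}<7/8$.

Finally, $\|\zeta\|_\infty\le t/8\le\varepsilon/16$. When $z\sim\hat y$ fails, more than an $\eta/4$ fraction of the predictions miss the target $z+\zeta$ by more than $\varepsilon/16$. The $(\varepsilon/16)$-error averaged over the prior therefore exceeds $\eta/32$. Hence $N(k',\varepsilon/16,\eta/32)>m\ge n_0/A$. ∎

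## C. Proof of Theorem 3

In this appendix, constants may depend on $\eta$ and the class.

**Upper bounds.** For classes (a), (b), and (c), every empirical $L_2$ covering number at radius $\rho$ is at most $\exp(C\rho^{-\alpha})$, with $\alpha=d/\beta$, $2$, and $1$, respectively. For (a) and (c), see Theorems 2.7.1 and 2.7.5 of van der Vaart and Wellner (1996). For (b), this is Sudakov's inequality.

Markov's inequality gives $H_B(r)\le Cr^{-\alpha}$. Applying (1) with $B=[n]$ and $r\in\{\varepsilon,1/k\}$ gives

$$
n\le C\min\{k\varepsilon^{1-\alpha},k^\alpha\}.
$$

For (d), let $B$ consist of the copies of one instance. Then $H_B(1/k)\le\log k$, so each instance occurs fewer than $\eta^{-2}\log k$ times in an ambiguous sequence. Every function in the class exceeds $\varepsilon$ at fewer than $1/\varepsilon$ instances. If $n\ge\eta^{-3}\varepsilon^{-1}\log k$, the zero vector alone is therefore an $\varepsilon$-cover on $[n]$, which contradicts (1).

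**A criterion for lower bounds.** Suppose that, for every $r\in[1/k,\varepsilon]$, there is a random $f\in\mathcal F$ determined by independent fair signs, such that:

- each sign affects at most $kr$ of the values $f(x_i)$;
- $\Pr(|f(x_i)-a|\le r)\le1/2$ for every $i$ and every real $a$.

By Fact 2, a fixed vector is within $r$ of $f$ on at least three quarters of $B$ with probability at most $\exp(-|B|/(8kr))$. A union bound over a cover gives $krH_B(r)\ge|B|/8>\eta^2|B|$. The sequence is therefore ambiguous.

**Classes (a) and (c).** Use a regular grid of $n$ points with spacing $n^{-1/d}$. Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For $h=Cr^{1/\beta}$ and independent signs $U_v$, set

$$
f(x)=\frac12+2r\sum_{v\in\mathbb Z^d}U_v\,\phi(x/h-v).
$$

For large $C$ and small $\varepsilon_0$, this function lies in class (a). At each point, flipping a suitable sign changes its value by $4r$. This proves the second condition.

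Each sign affects at most $\max\{1,Cnr^{d/\beta}\}$ grid points. This is at most $kr$ throughout $[1/k,\varepsilon]$ when $n\le c\min\{k\varepsilon^{1-d/\beta},k^{d/\beta}\}$. The first condition also holds when $n=1$. Taking the largest admissible grid proves (a).

For (c), take $d=\beta=1$ and replace the constant $1/2$ by $1/4+x/2$. For large $C$, the random sum is $\frac12$-Lipschitz, so $f$ is nondecreasing.

**Class (b).** Let $\varepsilon\le1/8$, $n=\lfloor k/(64\varepsilon)\rfloor$, and $J=\lfloor\log_2(k\varepsilon)\rfloor$. With orthonormal vectors $e_{j,l}$, define

$$
x_i=\sum_{j=0}^J2^{(j-J-1)/2}\,e_{j,\lceil i/2^j\rceil},\qquad 1\le i\le n .
$$

These vectors lie in the unit ball. Given $r$, choose $j$ with $2^j\le kr<2^{j+1}$. Put $m_j=\lceil n/2^j\rceil$ and

$$
w=m_j^{-1/2}\sum_{l=1}^{m_j}U_l\,e_{j,l}.
$$

Each sign affects at most $2^j\le kr$ values. Each value is $\frac12\pm b$ with equal probabilities, where

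$$
b^2=\frac{2^{j-J-1}}{4m_j}\ge\frac{r}{16\varepsilon\,(1+2n/(kr))}
=\frac{r^2}{16\varepsilon r+32n\varepsilon/k}>r^2 .
$$

Both conditions of the criterion hold. ∎

## D. Proof of Theorem 4

Let $e_0,\dots,e_n$ be orthonormal. Take $x_i=(e_0+e_i)/\sqrt2$ and the target weight vector $w=e_0/2$. Every true label equals $\frac12+\frac1{4\sqrt2}$.

Put $a=\frac12-\frac1{4\sqrt2}$, and let $s_i$ be the false label of example $i$ nearest to $a$. Since $\Pr(|s_i-a|>u)\le e^{-ku}$, we have $\mathbb E(s_i-a)^2\le2/k^2$. If $n\le k^2/2000$, Markov's inequality gives $\sum_i(s_i-a)^2\le1/100$ with probability at least $0.9$.

On that event, the vector

$$
w'=-\frac{e_0}2+2\sqrt2\sum_{i=1}^n(s_i-a)\,e_i
$$

has squared norm at most $1/4+8/100<1$. Its prediction at $x_i$ is exactly $s_i$. Both identification losses therefore vanish, and $w'$ is a global minimizer. Every prediction misses the true label by at least $\frac1{2\sqrt2}-\frac1{10}>\frac14$. ∎
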